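# Predictive power of principal components against polynomial dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the leading population principal components with nonlinear unsupervised reductions. The competitor consists of $k$ polynomials of degree at most $D$ in the predictor. Their coefficients are arbitrary, their values are recorded exactly, and any decoder may be applied to them. For a normal predictor we prove that $CkD$ principal components reconstruct the predictor at least as well as the competitor, where $C$ depends on neither the dimension nor the covariance. With $m$ components, at least twice this number, their correlation with a uniformly oriented index exceeds that of every function of the competitor, except with probability $e^{-m/24}$. When $m$ is large relative to $d(k+d)D$, they nearly match the competitor for every $d$-index model and every bounded loss, on average over the orientation. The first two conclusions extend, with a logarithmic factor, to sub-Gaussian predictors that contain a small normal component. When that component is small enough, this extension has the optimal order. For normal predictors, order $kD^{2/3}$ components can be necessary. The proofs rest on a bound for the information carried by polynomial features, obtained from their complex level sets.

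*Key words and phrases.* Mutual information; Nonlinear dimension reduction; Principal component analysis; Rotation invariance; Sufficient dimension reduction.

## 1 Introduction

A high-dimensional predictor $X\in\mathbb R^p$ is often replaced by its leading principal components before the response $Y$ is examined. Artemiou and Li (2013) asked why such prescreening should preserve the variables that matter in a sufficient dimension reduction model

$$Y\perp\!\!\!\perp X\mid B^\top X,\qquad B\in\mathbb R^{p\times d}. \tag{1}$$

For $d=1$ and an arbitrarily oriented index, they showed that an earlier component tends to be more correlated with $Y$ than a later one.

This ranks the principal components among themselves. To justify their use we also need to know what is lost by not choosing another unsupervised method, and many of the alternatives are nonlinear. How many principal components does it take to match $k$ nonlinear features?

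Some restriction on the features is needed, since one real number can store the digits of all $p$ coordinates. Smoothness does not prevent this, because such an encoding can be imitated by a smooth function on a set of probability close to one. We restrict the degree. Let $\mathcal P(k,D)$ be the class of maps $T:\mathbb R^p\to\mathbb R^k$ whose coordinates are polynomials of total degree at most $D$, where $k,D\ge1$.

The class contains kernel principal components with a polynomial kernel (Schölkopf, Smola and Müller, 1998), computed from an independent sample of any size. It also contains encoders with polynomial activations and any width. We allow arbitrary measurable processing of $T(X)$. Thus a rational function costs two features, and a Mahalanobis distance or one evaluation of a Gaussian kernel costs one quadratic feature.

Our central inequality says that, for a standard normal vector $G$ in any dimension and every $T\in\mathcal P(k,D)$,

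$$E\|E(G\mid T(G))\|^2\le CkD. \tag{2}$$

For $k$ linearly independent linear features the left side equals $k$. For higher degrees it is not evident that any bound free of $p$ exists. The number of coefficients of $T$ grows like $kp^D$, and the decoder may read arbitrarily remote digits of $T(G)$. The examples in Section 6 show that it can profit from doing so.

From (2) we deduce that, for a normal predictor, $CkD$ principal components are as good as $T$ for reconstructing $X$ and for predicting an arbitrarily oriented index. We also prove an approximate comparison for the whole model (1), with a matrix $B$, an arbitrary conditional distribution and an arbitrary bounded loss.

Section 2 reviews earlier work. Section 3 proves the information bound on which the rest depends. Sections 4 and 5 apply it to conditional means and to conditional distributions. Section 6 gives lower bounds, and a weaker comparison that needs no condition on the tails beyond a finite variance. Section 7 is a short discussion.

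## 2 Overview of previous results

Let $\Sigma=\operatorname{var}(X)=V\Lambda V^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and eigenvectors $v_1,\dots,v_p$. For linear regression with no favored orientation, Artemiou and Li (2009) proved that $v_i^\top X$ is more correlated with $Y$ than $v_j^\top X$, for $i<j$, with probability above one half. Under rotation invariance Ni (2011) found this probability to be

$$(2/\pi)\arctan\{(\lambda_i/\lambda_j)^{1/2}\}.$$

Artemiou and Li (2013) obtained the same formula for single-index models under the linearity condition. Later papers treat Hilbertian predictors (Jones and Artemiou, 2020), kernel principal components (Jones, Artemiou and Li, 2020; Jones and Artemiou, 2021), and mutual information in place of correlation (Artemiou, 2021). These results compare components of a single decomposition.

Among linear reductions with linear decoders, the optimality of principal components is classical (Rao, 1964; Baldi and Hornik, 1989). Lower bounds for nonlinear schemes are known for worst-case error with continuous encoders (DeVore, Howard and Micchelli, 1989), and for Lipschitz encoders and decoders (Cohen, DeVore, Petrova and Wojtaszczyk, 2022). Wu and Verdú (2010) study almost lossless compression when the encoder is linear or the decoder is Lipschitz. Our setting combines average error, a nonlinear encoder and an unrestricted decoder.

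The closest geometric result is the quantitative Sard theorem of Yomdin (1983), which bounds the size of a polynomial image in terms of derivatives. An argument based on Bézout's theorem in all $p$ variables produces constants exponential in $p$, which are too large for our purpose. The estimates below count solutions of only $k$ equations at a time.

Throughout, $C$ and $c$ are positive universal constants whose values may change. Logarithms are natural, $I$ denotes mutual information, and $G$ is a standard normal vector.

## 3 Information carried by polynomial features

Let $k<p$. Extend $T\in\mathcal P(k,D)$ to a map $\mathbb C^p\to\mathbb C^k$, and put

$$J(w)=\det\{\nabla T(w)\nabla T(w)^*\}^{1/2},\qquad \mathcal V_t=\{w\in\mathbb C^p:T(w)=t\}.$$

By the Cauchy–Binet formula, $J$ is the norm of the vector of $k\times k$ minors of $\nabla T$. These minors are polynomials of degree at most $k(D-1)$.

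Call $T$ *nondegenerate* if $J\not\equiv0$. The critical values of $T$ lie in a proper algebraic subset of $\mathbb C^k$, so Lebesgue almost every $t\in\mathbb R^k$ is a regular value. For such $t$, the set $\mathcal V_t$ is either empty or a closed complex submanifold of dimension $p-k$.

Integrals over submanifolds are taken with respect to surface measure. We write $\Xi$ for a standard complex normal vector, with density $\pi^{-p}e^{-\|w\|^2}$, independent of all other variables. The first lemma is a standard consequence of Bézout's theorem.

**Lemma 1.** *Let $R:\mathbb R^N\to\mathbb R^j$ have polynomial coordinates of degree at most $D$. Let $\mathcal M$ be the set of its zeros at which $\nabla R$ has rank $j$. If $\omega$ is the $N(0,vI_N)$ density, then*

$$\int_{\mathcal M}\omega\le\binom Nj D^j(2\pi v)^{-j/2}.$$

PROOF. Consider the $\binom Nj$ coordinate projections of $\mathcal M$ to $\mathbb R^{N-j}$. At each point their squared Jacobians sum to one, so their absolute Jacobians sum to at least one.

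Fix a projection and a point of $\mathbb R^{N-j}$. Its preimages with nonzero Jacobian are nondegenerate solutions of $j$ equations in $j$ unknowns, so there are at most $D^j$ of them. At each of these, $\omega$ is at most $(2\pi v)^{-j/2}$ times the $N(0,vI_{N-j})$ density at the image point. Apply the area formula and sum over the projections. □

A real level set may be very small, but a complex one cannot be (Lelong, 1957). We need a weighted form of this fact. Its proof adapts the monotonicity argument of Huisken (1990). Klartag (2018) gives a related Gaussian estimate for neighborhoods of complex varieties.

**Lemma 2.** *Let $t$ be a regular value of $T$, let $z\in\mathcal V_t$, and let $n=p-k$. For every $s>0$,*

$$\int_{\mathcal V_t}\frac{e^{-\|w\|^2/s}}{(\pi s)^nJ(w)}\ge\exp\Big\{-\frac{\|z\|^2}{s}-E\log J(z+\sqrt s\,\Xi)\Big\}.$$

PROOF. Write $\mathcal V=\mathcal V_t$. For $\epsilon>0$ and $0\le\tau\le s$ define

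$$u(w)=\tfrac12\log\{J(w)^2+\epsilon\}+\frac{2\operatorname{Re}\langle w,z\rangle-\|z\|^2}{s},\qquad u_\tau(w)=E\,u(w+\sqrt{s-\tau}\,\Xi).$$

These functions are smooth and plurisubharmonic. They are bounded below by an affine function, their derivatives grow at most polynomially, and $\partial_\tau u_\tau=-\frac14\Delta u_\tau$.

A complex submanifold is minimal. Hence the Laplacian $\Delta_{\mathcal V}$ of an ambient function is the trace of its Hessian over the tangent space. The normal space is a complex subspace, and the Hessian of a plurisubharmonic function has nonnegative trace over any such subspace. Therefore $\Delta_{\mathcal V}u_\tau\le\Delta u_\tau$.

Put $\phi_\tau=e^{-u_\tau}$ and $\rho_\tau(w)=(\pi\tau)^{-n}e^{-\|w-z\|^2/\tau}$. Differentiation gives, on $\mathcal V$,

$$\begin{aligned}
(\partial_\tau+\tfrac14\Delta_{\mathcal V})\phi_\tau&=\tfrac14\phi_\tau\big(\Delta u_\tau-\Delta_{\mathcal V}u_\tau+\|\nabla_{\mathcal V}u_\tau\|^2\big)\ge0,\\
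(\partial_\tau-\tfrac14\Delta_{\mathcal V})\rho_\tau&=\rho_\tau\,\|(w-z)^\perp\|^2/\tau^2\ge0,
\end{aligned}$$

where $\perp$ denotes the normal component. Consequently

$$\frac{d}{d\tau}\int_{\mathcal V}\rho_\tau\phi_\tau\ge\frac14\int_{\mathcal V}(\phi_\tau\Delta_{\mathcal V}\rho_\tau-\rho_\tau\Delta_{\mathcal V}\phi_\tau)=0.$$

To justify the differentiation and Green's identity, note that all integrands have Gaussian decay. Such functions are integrable on $\mathcal V$, by Lemma 1 applied to the real and imaginary parts of $T-t$. Since $\mathcal V$ is closed, we may insert a radial cutoff and let its radius tend to infinity.

Because $\mathcal V$ is smooth at $z$, we have $\liminf_{\tau\downarrow0}\int_{\mathcal V}\rho_\tau\phi_\tau\ge\phi_0(z)$. Thus $\int_{\mathcal V}\rho_s\phi_s\ge e^{-u_0(z)}$. This is the assertion with $(J^2+\epsilon)^{1/2}$ in place of $J$. Let $\epsilon\downarrow0$. □

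The two lemmas yield a reference density for the values of $T$.

**Lemma 3.** *Let $T$ be nondegenerate and $s>0$. There is a function $q\ge0$ on $\mathbb R^k$ with $\int q\le1$ such that, whenever $z\in\mathbb R^p$ and $T(z)$ is a regular value,*

$$-\log q(T(z))\le\frac{\|z\|^2}{s}+E\log J(z+\sqrt s\,\Xi)+\frac k2\log(\pi s)+k\log\frac{2epD}{k}.$$

PROOF. Let $\omega(w)=(\pi s)^{-p}e^{-\|w\|^2/s}$. For regular values $t\in\mathbb R^k$ put $q_0(t)=\int_{\mathcal V_t}\omega/J$, and put $q_0=0$ elsewhere. The set

$$\mathcal M=\{w:\operatorname{Im}T(w)=0,\ J(w)\ne0\}$$

consists of regular zeros of $\operatorname{Im}T:\mathbb R^{2p}\to\mathbb R^k$.

The Jacobian of $T:\mathcal M\to\mathbb R^k$ is the maximum of $|\det(\nabla T\,[e_1,\dots,e_k])|$ over real orthonormal tangent vectors $e_1,\dots,e_k$. It is at most $J$, by the Cauchy–Binet formula and the inequalities of Cauchy–Schwarz and Hadamard. The coarea formula and Lemma 1 give

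$$\int_{\mathbb R^k}q_0\le\int_{\mathcal M}\omega\le\binom{2p}{k}D^k(\pi s)^{-k/2}\le\Big(\frac{2epD}{k}\Big)^k(\pi s)^{-k/2}.$$

Let $q$ be $q_0$ divided by the last expression. The result follows from Lemma 2, whose left side is $(\pi s)^kq_0(t)$. □

Next we return from complex to real arguments. The device of restricting a polynomial to a random circle is taken from Kane (2011). Recall that the logarithm of the norm of a nonzero polynomial map is integrable under any nondegenerate normal law.

**Lemma 4.** *If $T$ is nondegenerate, then for all $x\in\mathbb R^p$ and $s>0$,*

$$E\log J(x+G+\sqrt s\,\Xi)\le E\log J(x+G)+\frac{k(D-1)}2\log(4+2s).$$

PROOF. Write $J=\|Q\|$, where $Q$ is a polynomial map of degree at most $\nu=k(D-1)$. Let $G'$ be an independent copy of $G$. The map

$$R(\zeta)=\zeta^\nu Q\Big(x+\frac{\zeta+\zeta^{-1}}2G+\frac{\zeta-\zeta^{-1}}{2i}G'\Big)$$

is polynomial in $\zeta$. Hence $\log\|R\|$ is subharmonic, and for $\tau>0$ its mean over $|\zeta|=e^{-\tau}$ is at most its mean over $|\zeta|=1$.

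By rotation invariance of $(G,G')$, at every $\zeta$ of modulus $e^{-\tau}$ the argument of $Q$ has the law of $x+G\cosh\tau+iG'\sinh\tau$. Taking expectations gives

$$E\log J(x+G\cosh\tau+iG'\sinh\tau)\le E\log J(x+G)+\nu\tau.$$

Choose $\sinh^2\tau=s/2$. Then the argument on the left has the law of $x+G+\sqrt s\,\Xi$, and $e^\tau\le2\cosh\tau=(4+2s)^{1/2}$. □

The main result of this section follows. Here $P_F$ is the orthogonal projection onto $F$.

**Theorem 1.** *Let $k<p$ and $T\in\mathcal P(k,D)$. Let $U$ be any random vector in $\mathbb R^p$ that is independent of $G$ and has $E\|U\|^2<\infty$. Let $E_F$ denote the average over uniformly distributed subspaces $F$ of dimension $p-k$. Then*

$$E_F\,I\big(T(U+G);\,U,P_FG\big)\le CkD\log\Big(2+\frac{p+E\|U\|^2}{kD}\Big). \tag{3}$$

In particular, (3) bounds $I(T(U+G);U)$. The noise enters before $T$ is applied, and the output of $T$ is neither rounded nor perturbed.

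PROOF OF THEOREM 1. The map $T(z)+\epsilon(z_1,\dots,z_k)$ is nondegenerate for all but finitely many $\epsilon$. Mutual information is lower semicontinuous under weak convergence. By Fatou's lemma we may therefore assume that $T$ is nondegenerate.

Let $f$ be the conditional density of $T=T(U+G)$ given $(U,P_FG)$, whose existence is shown below. With $q$ from Lemma 3,

$$I(T;U,P_FG)\le E\log\{f(T)/q(T)\}. \tag{4}$$

Condition on $U=x$. Lemmas 3 and 4 give

$$-E\log q(T)\le E\log J(x+G)+\frac{p+\|x\|^2}{s}+\frac{k(D-1)}2\log(4+2s)+\frac k2\log(\pi s)+k\log\frac{2epD}{k}. \tag{5}$$

Let the columns of $O$ be an orthonormal basis of $F^\perp$. Given $P_FG$, the vector $T$ is a polynomial function of $\xi=O^\top G\sim N(0,I_k)$. Its Jacobian $J_O=|\det(\nabla T\,O)|$ is almost surely nonzero for almost every $F$. Hence $f$ exists, and

$$f(T)=\frac{\varphi_k(\xi)}{J_O(x+G)\,\varpi}.$$

Here $\varphi_k\le1$ is the density of $\xi$, and $\varpi$ is the conditional probability of the realized $\xi$ among the regular preimages of $T$. There are at most $D^k$ such preimages, so $E\log(1/\varpi)\le k\log D$.

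To average over $F$, take $O=H(H^\top H)^{-1/2}$, where $H$ is a $p\times k$ standard normal matrix. For real $z$ with $J(z)>0$, the variable $\det(\nabla T(z)H)^2/J(z)^2$ is distributed as a product of independent $\chi_1^2,\dots,\chi_k^2$ variables. We have $E\log\chi_j^2\ge\log(j/4)$ and $E\log\det(H^\top H)\le k\log p$. Thus

$$E_F\log J_O(z)\ge\log J(z)-\frac k2\log\frac{4ep}{k},$$

and so

$$E_FE\log f(T)\le-E\log J(x+G)+k\log D+\frac k2\log\frac{4ep}{k}. \tag{6}$$

When (5) and (6) are added, the terms containing $J$ cancel. Integrate over $x$ and take $s=2+(p+E\|U\|^2)/(kD)$. Since $p/k\le Ds$, each remaining term is at most $CkD\log s$. □

## 4 Predictive power of PCA for conditional means

From now on $X$ is centered. Let $Z=\Lambda^{-1/2}V^\top X$ be the standardized predictor, and let $S_m=(v_1^\top X,\dots,v_m^\top X)$. A polynomial in $X$ is a polynomial of the same degree in $Z$. The results of this section hold under either of two assumptions.

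**Assumption 1.** *The predictor $X$ is normal.*

**Assumption 2.** *For some $0<\sigma\le1$ we have $Z=U+\sigma G$, with $U$ independent of $G$. For some $b\ge1$ we have $Ee^{\theta^\top Z}\le e^{b^2\|\theta\|^2/2}$ for all $\theta\in\mathbb R^p$.*

Under Assumption 2 the vector $U$ may be discrete or multimodal, and the linearity condition need not hold. The next lemma is well known; see Russo and Zou (2016) for a closely related use.

**Lemma 5.** *If $Ee^{\theta^\top W}\le e^{b^2\|\theta\|^2/2}$ for all $\theta$, then $E\|E(W\mid T)\|^2\le2b^2I(T;W)$ for any random element $T$.*

PROOF. By the variational formula for relative entropy, the divergence of the law of $W$ given $T$ from the law of $W$ is at least $\theta^\top E(W\mid T)-b^2\|\theta\|^2/2$. Take $\theta=E(W\mid T)/b^2$ and average. □

**Theorem 2.** *There is a universal constant $C_0$ such that $E\|E(Z\mid T(X))\|^2\le K$ for every $T\in\mathcal P(k,D)$, where*

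$$K=\begin{cases}\lceil C_0kD\rceil&\text{under Assumption 1},\\[2pt]\big\lceil C_0b^2kD\log\{2+p/(\sigma^2kD)\}\big\rceil&\text{under Assumption 2}.\end{cases}\tag{7}$$

PROOF. Suppose Assumption 1 holds. Regard $T$ as a function of $Z=G$, and put $g(T)=E(G\mid T)$ and $L=E\|g\|^2$. If $p\ge2k$, then $E_F\|P_Fg\|^2\ge\|g\|^2/2$. Lemma 5 and Theorem 1 with $U=0$ then give

$$L\le C_1kD\log\{2+p/(kD)\}. \tag{8}$$

For $p<2k$ this holds because $L\le p$.

We remove the dimension by transferring the problem to a space whose dimension is comparable to the explained variance. Assume $L>0$. For an integer $r$, let $\mathbf T:\mathbb R^{rp}\to\mathbb R^{rk}$ apply $T$ to each of $r$ blocks, and let $\mathbf g$ apply $g$ to each block of $\mathbf T$.

Put $N=\lceil rL\rceil$. Let $H$ be an $rp\times N$ standard normal matrix, let $a\sim N(0,I_N)$ be independent of $H$, and define

$$\mathbf Z=Ha/\|a\|,\qquad\hat a=H^\top\mathbf g(\mathbf T(\mathbf Z)).$$

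Given $a$, the vector $\mathbf Z$ is standard normal and independent of $H(I_N-aa^\top/\|a\|^2)$. Also, $\mathbf Z^\top\mathbf g$ is a sum of $r$ independent variables with mean $L$ and a common finite variance. As $r\to\infty$,

$$\begin{aligned}
E(a^\top\hat a)&=rL\,E\|a\|=(1+o(1))(rL)^{3/2},\\
E\|\hat a\|^2&=E(\mathbf Z^\top\mathbf g)^2+(N-1)rL=(2+o(1))(rL)^2.
\end{aligned}$$

Since $\hat a$ is a function of $(H,\mathbf T)$, the Cauchy–Schwarz inequality yields

$$E\|E(a\mid H,\mathbf T)\|^2\ge(\tfrac12+o(1))\,rL. \tag{9}$$

Now fix $H$. Splitting a coordinate of $\mathbf T$ into its homogeneous parts $Q_0,\dots,Q_D$, we can write it as

$$\sum_{j=0}^DQ_j(Ha)\|a\|^{-j}=\|a\|^{-D}\{R_0(a)+\|a\|R_1(a)\}.$$

Here $R_0$ and $R_1$ collect the terms with $D-j$ even and odd, respectively, and both are polynomials of degree at most $D$. Including $\|a\|^2$, we see that $\mathbf T(\mathbf Z)$ is a function of at most $3rk$ polynomials in $a$, each of degree at most $2D$.

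By (8) in dimension $N$, the left side of (9) is at most $6C_1rkD\log\{2+N/(6rkD)\}$. Divide by $r$ and pass to the limit:

$$\frac L{kD}\le12C_1\log\Big(2+\frac L{6kD}\Big).$$

This forces $L\le CkD$.

Suppose next that Assumption 2 holds. The case $k\ge p$ is trivial, so let $k<p$. Since $Ee^{\theta^\top U}\le Ee^{\theta^\top Z}$, Lemma 5 and Theorem 1, applied to $Z/\sigma$, give

$$E\|E(U\mid T)\|^2\le Cb^2kD\log\{2+p/(\sigma^2kD)\}.$$

The first part of the proof, applied conditionally on $U$, gives $E\|E(G\mid T)\|^2\le E\|E(G\mid T,U)\|^2\le CkD$. The two bounds together imply the result. □

We can now compare $T$ with the principal components. For $\beta\ne0$ let

$$\rho_m^2(\beta)=\frac{\sum_{i\le m}\lambda_i(v_i^\top\beta)^2}{\beta^\top\Sigma\beta},\qquad\eta_T^2(\beta)=\frac{\operatorname{var}\{E(\beta^\top X\mid T(X))\}}{\beta^\top\Sigma\beta}.$$

The first is the squared correlation of the index with the best linear function of $S_m$. The second is its squared correlation with the best measurable function of $T(X)$.

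**Theorem 3.** *Suppose Assumption 1 or Assumption 2 holds. Let $T\in\mathcal P(k,D)$, and let $K$ be given by (7).*

1. *Every measurable decoder $\psi$ satisfies*
$$E\|X-\psi(T(X))\|^2\ge\sum_{i>K}\lambda_i.$$
*The right side is the error of the first $K$ principal components with a linear decoder.*

2. *If $\beta$ is spherically symmetric and almost surely nonzero, then for $K<m\le p$,*
$$P\{\rho_m^2(\beta)>\eta_T^2(\beta)\}\ge1-\exp\Big\{-\frac{(m-K)^2}{4(m+K)}\Big\}.$$
*For $m\ge2K$ this is at least $1-e^{-m/24}$.*

PROOF. Let $M=\operatorname{var}\{E(Z\mid T)\}$. Then $0\preceq M\preceq I_p$ and $\operatorname{tr}M\le K$. The smallest reconstruction error is $\sum_i\lambda_i(1-M_{ii})$, which proves part 1.

For part 2 we may take $\xi=V^\top\beta$ to be standard normal. Put $\theta=(m-K)/(m+K)$, and rescale $X$ so that $\lambda_m=\theta$. Let $\Pi$ project onto the first $m$ coordinates. The complementary event is $\{\xi^\top A\xi\le0\}$, where $A=\Lambda^{1/2}(\Pi-M)\Lambda^{1/2}$.

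Write $Q=I_p-M$ and $R=\Lambda^{-1}-(I_p-\Pi)$. The matrix $R$ is diagonal and positive definite, and $I_p+A=\Lambda^{1/2}(R+Q)\Lambda^{1/2}$. Hence

$$P(\xi^\top A\xi\le0)\le Ee^{-\xi^\top A\xi/2}=\det(I_p+A)^{-1/2}.$$

For $\|w\|\le1$, concavity gives $\log(1+w^\top R^{-1}w)\ge w^\top\log(I_p+R^{-1})w$. Apply this to $w=Q^{1/2}e$, and sum over an orthonormal eigenbasis $\{e\}$ of $Q^{1/2}R^{-1}Q^{1/2}$. We obtain

$$\begin{aligned}
\log\det(I_p+A)&\ge\log\det(\Lambda R)+\operatorname{tr}\{Q\log(I_p+R^{-1})\}\\
&=\sum_{i\le m}(1-M_{ii})\log(1+\lambda_i)+\sum_{i>m}M_{ii}\log(1-\lambda_i)\\
&\ge m\log(1+\theta)+K\log(1-\theta).
\end{aligned}$$

The last expression is $m+K$ times the divergence of a Bernoulli$((1+\theta)/2)$ law from a Bernoulli$(1/2)$ law. By Pinsker's inequality it is at least $(m+K)\theta^2/2$. □

Part 2 needs no separation between eigenvalues. If $Y=\beta^\top X+\varepsilon$, with independent noise of finite variance, it also holds for the correlations with $Y$, since both are multiplied by the same factor.

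## 5 Predictive power of PCA for conditional distributions

Consider the general model (1), with a loss $\ell$ taking values in $[0,1]$. For a statistic $S$ of $X$, let

$$\mathcal R(S)=\inf_\psi E\,\ell(Y,\psi(S))$$

be its Bayes risk, computed with $B$ held fixed. Following Blackwell (1953) and Le Cam (1964), we compare two statistics by using one to simulate the other. Write $\operatorname{dep}(W;W')$ for the total variation distance between the joint law of $(W,W')$ and the product of its marginals.

**Lemma 6.** *Let $G\sim N(0,I_N)$ be independent of $R$. Let $S=S(G,R)$, where $S(\cdot,r)\in\mathcal P(k',D)$ for each $r$. Suppose $d\le k'\le N/4$, and let $O$ be uniformly distributed among the $N\times d$ matrices with orthonormal columns. Then*

$$E_O\operatorname{dep}\big((S,R);O^\top G\big)\le\epsilon_N:=C\Big\{\frac{dk'D}N\log\Big(2+\frac N{k'D}\Big)\Big\}^{1/2}.$$

PROOF. A uniform subspace $F$ of dimension $N-k'$ contains $\lfloor(N-k')/d\rfloor\ge N/(2d)$ mutually orthogonal subspaces of dimension $d$, each uniformly distributed. The projections of $G$ onto them are independent. Given $R$, their informations with $S$ therefore sum to at most $I(S;P_FG\mid R)$.

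Apply Theorem 1 conditionally on $R$, and note that $I(S,R;O^\top G)=I(S;O^\top G\mid R)$. The inequalities of Pinsker and Jensen complete the proof. □

**Theorem 4.** *Suppose Assumption 1 holds. Let $T\in\mathcal P(k,D)$ and $1\le m\le p$, and let the column space of $B$ be uniformly distributed among the subspaces of dimension $d$. Put $K'=(k+d)D$. There is a function $\delta(B)\ge0$ with*

$$E\,\delta(B)\le C\Big\{\frac{dK'}m\log\Big(2+\frac m{K'}\Big)\Big\}^{1/2}$$

*such that, for almost every $B$,*

$$\mathcal R(S_m)\le\mathcal R(T(X))+\delta(B)$$

*simultaneously for all responses satisfying (1) and all losses with values in $[0,1]$.*

PROOF. Only the column space matters, so take $B$ to be a standard normal matrix. Let $k'=k+d$ and $N=\lfloor c_0m\rfloor$, where $c_0$ is a small universal constant chosen below. If $N<4k'$, we may take $\delta=1$. Assume then that $N\ge4k'$.

We split the spectrum as in reverse water-filling (Cover and Thomas, 2006). Let $\Gamma=\operatorname{diag}\{\min(\lambda_i,\lambda_m)\}$, and rescale so that $\operatorname{tr}\Gamma=1$. Then $\|\Gamma\|\le1/m$. We can represent

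$$\Lambda^{1/2}V^\top B=B_1+\Theta O$$

with three independent matrices. The columns of $B_1$ are independent $N(0,\Lambda-\Gamma)$ vectors, the $N$ columns of $\Theta$ are independent $N(0,\Gamma)$ vectors, and $O$ is as in Lemma 6. Thus

$$B^\top X=W_1+W_2,\qquad W_1=B_1^\top Z,\qquad W_2=O^\top\Theta^\top Z.$$

The vector $W_1$ is a function of $S_m$. The map $T^+=(T,W_1)$ belongs to $\mathcal P(k',D)$ and does not involve $\Theta$ or $O$.

We first show that $W_2$ is nearly independent of $T^+$. Let $\Omega=\Theta^\top\Theta$. For a unit vector $x$, Bernstein's inequality gives $P(|x^\top\Omega x-1|>1/6)\le2e^{-cm}$. Take a union bound over a $1/4$-net of size at most $9^N$. If $c_0$ is small enough, then outside an event of probability $2e^{-cm/2}$,

$$\alpha I_N\preceq\Omega\preceq2\alpha I_N,\qquad\alpha=2/3. \tag{10}$$

Fix $B_1$, and fix $\Theta$ satisfying (10). Write $\Theta^\top Z=\sqrt\alpha\,G+R_1$, where $G\sim N(0,I_N)$ and $R_1\sim N(0,\Omega-\alpha I_N)$. These two vectors can be taken independent of each other and of the component $Z^\perp$ of $Z$ orthogonal to the columns of $\Theta$.

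Let $G'$ be a new independent copy of $G$, and put

$$W_2'=O^\top(\sqrt\alpha\,G'+R_1).$$

By Lemma 6 with $R=(R_1,Z^\perp)$, the laws of $(T^+,W_2)$ and $(T^+,W_2')$ are within $\epsilon_N$ in total variation, on average over $O$.

Next write $\sqrt\alpha\,G'=R_2+R_3$, where $R_2\sim N(0,2\alpha I_N-\Omega)$ and $R_3\sim N(0,\Omega-\alpha I_N)$ are independent of each other and of $(G,R_1,Z^\perp)$. The vector $G''=(R_1+R_2)/\sqrt\alpha$ is standard normal and jointly normal with $Z$. Hence $Z$ is a linear function of $G''$ plus an independent residual, and Lemma 6 gives $E_O\operatorname{dep}(T^+;O^\top G'')\le\epsilon_N$.

We have $W_2'=\sqrt\alpha\,O^\top G''+O^\top R_3$, with $R_3$ independent of $(Z,G'')$. So the same bound holds for $\operatorname{dep}(T^+;W_2')$. Since $W_2$ and $W_2'$ have the same law, the triangle inequality gives

$$E\operatorname{dep}(T^+;W_2)\le2\epsilon_N+2e^{-cm/2}, \tag{11}$$

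where the expectation is over $(B_1,\Theta,O)$.

Finally, fix all three matrices. Given $S_m$, compute $W_1$ and use independent randomization to draw $\tilde T$ from the conditional law of $T$ given $W_1$. The laws of $(T,W_1,W_2)$ and $(\tilde T,W_1,W_2)$ are each within $\operatorname{dep}(T^+;W_2)$ of the product of the laws of $T^+$ and $W_2$.

By (1), the laws of $(T,Y)$ and $(\tilde T,Y)$ are then within $2\operatorname{dep}(T^+;W_2)$. Randomization cannot lower a Bayes risk, so

$$\mathcal R(S_m)\le\mathcal R(T)+2\operatorname{dep}(T^+;W_2).$$

Let $\delta(B)$ be the conditional expectation of the last term given the column space of $B$, and apply (11). □

Some additive error is unavoidable. Take $\Sigma=I_p$, $T(X)=\|X\|^2$ and $Y=(\beta^\top X)^2$, with $\beta$ uniform on the unit sphere. Then $T$ explains a fraction $1/p$ of the variance of $Y$. On average $S_m$ explains a fraction $m(m+2)/\{p(p+2)\}$, which is smaller when $p$ is large.

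## 6 Limits and a weaker form of the inequalities

Theorem 2 has the right order in $k$, $D$ and $\sigma$ under Assumption 2, when $b=1$ and $\sigma\le1/p$. In this range its bound is at most $CkD\log(1/\sigma)$, while $p$ is a trivial bound.

**Proposition 1.** *Let $p$ exceed a universal constant, and let $k\le p$ and $0<\sigma\le1/p$. There are a vector $Z$ satisfying Assumption 2 with $b=1$ and a map $T\in\mathcal P(k,D)$ such that*

$$E\|E(Z\mid T(Z))\|^2\ge c\min\{p,\,kD\log(1/\sigma)\}.$$

PROOF. Let $Z=\sqrt{1-\sigma^2}\,\varepsilon+\sigma G$, where $\varepsilon$ has independent uniform signs, and put $y=Z/\sqrt{1-\sigma^2}$. For large $p$, the event $\mathcal A=\{\max_i|y_i-\varepsilon_i|\le\sqrt\sigma/3\}$ has probability at least $7/8$.

Let $j=\lfloor(D-1)/2\rfloor$ and

$$h(x)=\int_0^x(1-v^2)^j\,dv\Big/\int_0^1(1-v^2)^j\,dv.$$

This polynomial has degree at most $D$, and its denominator is at least $1/(j+1)$. On $\mathcal A$ we therefore have $|h(y_i)-\varepsilon_i|\le\sigma^{(j+1)/2}\le\sigma^{D/4}$.

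Take $k$ disjoint blocks of $n=\min\{\lfloor p/k\rfloor,\lfloor(D/4)\log_2(1/\sigma)\rfloor\}$ coordinates. On each block use the feature $\sum_{i=1}^n2^ih(y_i)$. On $\mathcal A$ it differs by less than $2$ from $\sum_i2^i\varepsilon_i$, whose values for distinct sign patterns are at least $4$ apart.

Thus there are signs $\hat\varepsilon_i$, computed from $T$, that agree with $\varepsilon_i$ on $\mathcal A$ for all $kn$ coordinates. For each of them $E(Z_i\hat\varepsilon_i)\ge\frac34\sqrt{1-\sigma^2}-\sigma\ge\frac12$, so $E\{E(Z_i\mid T)^2\}\ge\frac14$. Sum over these coordinates. □

A power of $D$ is needed for normal predictors too.

**Proposition 2.** *For every $k\ge2$ and $D\ge1$, and all sufficiently large $p$, some $T\in\mathcal P(k,D)$ satisfies*

$$E\|E(G\mid T(G))\|^2\ge ckD^{2/3}.$$

PROOF. By using disjoint blocks it suffices to treat $k=2$. Linear features handle bounded $D$, so assume $D$ is large. Put $t=(D/9)^{1/3}$ and $\pi_t=P(|G_1|>t)$. Let $n=\lfloor\kappa/\pi_t\rfloor\le e^{t^2}$, where $\kappa$ is a small constant.

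Let $h$ be the Chebyshev polynomial whose degree is the odd member of $\{D-1,D\}$. Then $|h|\le1$ on $[-1,1]$, and $|h(x)|\ge\frac12e^{D/(3t)}=\frac12e^{3t^2}$ for $|x|\ge1+t^{-2}$. Define

$$T_1=\sum_{i\le n}h(G_i/t),\qquad T_2=\sum_{i\le n}i\,h(G_i/t).$$

Let $\hat\jmath$ be the integer in $[1,n]$ nearest to $T_2/T_1$. Put $u=\operatorname{sign}(T_1)e_{\hat\jmath}$ if $|T_1|>2n^2$, and $u=0$ otherwise. Here $e_j$ is the $j$th coordinate vector.

Call $i\le n$ an exceedance if $|G_i|>t$. If there is none, then $u=0$.

If $j$ is the only exceedance, then $|T_2-jT_1|\le n^2$. So either $u=0$ or $u^\top G=|G_j|>t$, and the latter holds whenever $|G_j|>t+1/t$. Since $P(|G_1|>t+1/t)\ge c\pi_t$, this case contributes at least $c\kappa t$ to $E(u^\top G)$.

The case of two or more exceedances contributes, in absolute value, at most $n^2\pi_tE(|G_1|;|G_1|>t)\le2\kappa^2t$.

For a small fixed $\kappa$ we obtain $E(u^\top G)\ge ct$. Because $u$ is a function of $T$ and $\|u\|\le1$, it follows that $E\|E(G\mid T)\|^2\ge ct^2$. □

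In both examples the coordinates are independent. Rescaling them slightly makes them the principal components, with distinct eigenvalues near one. The lower bounds therefore apply to the number of components in part 1 of Theorem 3.

The tail condition in Assumption 2 cannot be dropped. Let $U$ be uniform on the $2p$ points $\pm\{(1-\sigma^2)p\}^{1/2}e_i$, with $\sigma=p^{-2}$. The single feature $\sum_iiZ_i$ recovers $U$ with probability tending to one, whereas $m$ components with a linear decoder explain a fraction $m/p$ of the variance.

Without the tail condition, polynomial features can still be replaced by linear ones, provided we use random projections in place of principal components. The proof uses the chain rule argument of Montanari (2008).

**Theorem 5.** *Let $X=U+\sigma_0G$ with $\sigma_0>0$, where $U$ is any centered vector with finite second moment that is independent of $G$. Let $T\in\mathcal P(k,D)$ and $d\le m\le p-k$. Let $A$ and $B$ be independent standard normal matrices of sizes $p\times m$ and $p\times d$. There is a function $\delta(A,B)\ge0$ with*

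$$E\,\delta(A,B)\le C\Big\{\frac{dkD}m\log\Big(2+\frac{\operatorname{tr}\Sigma}{\sigma_0^2kD}\Big)\Big\}^{1/2}$$

*such that $\mathcal R(A^\top X)\le\mathcal R(T(X))+\delta(A,B)$ for all responses satisfying (1) and all losses with values in $[0,1]$.*

PROOF. Take $j=\lfloor m/d\rfloor$ disjoint blocks $A_1,\dots,A_j$ of $d$ columns of $A$, and write $A_{<i}=(A_1,\dots,A_{i-1})$. The vector $A^\top X$ is a function of $(U,P_FG)$, where $F$ is a uniform subspace of dimension $p-k$ containing the columns of $A$. By the chain rule and Theorem 1,

$$\sum_{i\le j}E\,I(T;A_i^\top X\mid A_{<i}^\top X)\le K_0:=CkD\log\Big(2+\frac{\operatorname{tr}\Sigma}{\sigma_0^2kD}\Big).$$

The pairs $(A_{<i},A_i)$ and $(A_{<i},B)$ have the same law. So for some $i$ we have $E\,I(T;B^\top X\mid A_{<i}^\top X)\le2dK_0/m$.

Draw $\tilde T$ from the conditional law of $T$ given $A_{<i}^\top X$. Let $\delta(A,B)$ be the total variation distance between the laws of $(T,B^\top X)$ and $(\tilde T,B^\top X)$. The inequalities of Pinsker and Jensen give $E\delta\le(dK_0/m)^{1/2}$. The risk comparison follows as in Theorem 4. □

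## 7 Discussion

Earlier work explained why the leading principal components should be preferred to the trailing ones. The present results bound what can be gained by replacing them with polynomial features. For normal predictors and a fixed degree, the gain is at most a constant factor in the number of features, up to an additive error for general links and losses. This holds even if the competitor is designed with full knowledge of the distribution of $X$.

Three questions remain open. For normal predictors, the best factor lies between the orders $D^{2/3}$ and $D$, and we have not determined it. Theorem 4 is proved only for normal predictors. Finally, all our comparisons concern population components and Bayes risks, so they do not account for the cost of estimating either the reduction or the regression.
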